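# The Exact Privacy Threshold of Intrinsic Randomness in Multi-Sensor Fusion Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much local differential privacy (LDP) the noise already present in a multi-sensor fusion estimation system can provide. Yan, Chen and Huang gave a sufficient condition under which the relative difference between the sensors' error covariances may be of order $\varepsilon\delta/n$, where $n$ is the state dimension. We determine the best possible constant for every dimension and every privacy budget. It is the root of one scalar chi-square equation. It behaves like $\varepsilon/\ln(1/\delta)$ as $\delta\to0$ and has order $n^{-1/2}$ as $n\to\infty$. More generally, we prove that among all covariance pairs bounded below by $\Sigma$ whose difference lies between $-\Xi$ and $\Xi$, the pair $(\Sigma+\Xi,\Sigma)$ is the least private for every $\varepsilon\ge0$. The covariances need not commute or be comparable in the Loewner order. The main tool is a reflection inequality for Gaussian quadratic forms. We also find the minimum-power common Gaussian perturbation for the case in which intrinsic randomness is insufficient.

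## 1 Introduction

In multi-sensor fusion estimation (MSFE), sensors send local state estimates (LSEs) to a fusion center over links that may be overheard. Differential privacy [2] limits what such messages reveal, and was brought to Kalman filtering in [3]. Recent work treats fusion under Rényi privacy [4], estimator design under exposed prior information [5], and privacy obtained from communication noise [6].

Yan, Chen and Huang [1] observed that estimation errors can themselves provide LDP. The errors of different sensors are Gaussian, with equal means and different covariances $\overline P_{ii}$. Put $\Delta_2=\max_{i,j}\|\overline P_{ii}-\overline P_{jj}\|_2$ and $\overline P_{\min}=\min_i\|\overline P_{ii}\|_2$. Their main result (Theorem 3.1 for $n=1$, and Corollary 3.1 for general $n$ and $\varepsilon<1$) asserts $(\varepsilon,\delta)$-LDP when

$$
\frac{\Delta_2}{\overline P_{\min}}<t_n^0:=\frac{2\varepsilon\delta}{\sqrt{(\delta+n)^2+8n\varepsilon\delta}}. \tag{1}
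$$

Gaussians with unequal covariances also appear in private statistics. Concentration arguments [7–9] give a logarithmic dependence on $1/\delta$, and Rényi bounds are available for Gaussian sketches [10]. These are sufficient conditions with non-sharp constants. The closest work is by Wei, Lu, Magdon-Ismail and Zikas [11]. They express the privacy curve of any *given* Gaussian pair through generalized chi-square distributions, and they analyze random projection exactly. For covariances that are *comparable in the Loewner order*, they give analytic bounds and show that the direction from the larger covariance to the smaller one is the less private [11, Lemma 3]. This covers the scalar case.

However, a condition such as (1) concerns all systems with a given sensitivity, so its sharp form requires a worst pair. When $n\ge2$, one sensor may be more accurate in some directions and less accurate in others. The covariances are then incomparable, and the privacy loss is an indefinite quadratic form. To our knowledge, the worst case has not been identified in this setting. The contributions are as follows.

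1. We prove that, for $\varepsilon\ge0$, replacing each relative eigenvalue $\rho$ of a centered Gaussian pair by $\max\{\rho,1/\rho\}$ can only increase the required $\delta$. This reduces incomparable pairs to comparable ones. The case in which all $\rho\le1$ is [11, Lemma 3].
2. We give a necessary and sufficient condition for intrinsic LDP over all systems with a given matrix-valued sensitivity. It yields the optimal replacement for $t_n^0$. We also show that, for $n\ge2$, condition (1) is insufficient as stated, and that $\overline P_{\min}$ should be replaced by a smallest eigenvalue.
3. We calibrate the Gaussian mechanism exactly for every noise covariance, and determine the minimum noise power under $l_2$-sensitivity.

Section 2 states the problem. Sections 3 and 4 treat the intrinsic and Gaussian mechanisms. Section 5 gives numerical comparisons, and Section 6 concludes.

**Notations.** The symbol $\preceq$ denotes the Loewner order. We write $x_+=\max\{x,0\}$ and $\sinh_+x=(\sinh x)_+$. The variables $Z_1,Z_2,\dots$ are independent standard Gaussians, $\Phi$ is their distribution function, and $\overline G_n(y)=\mathbb P(\chi_n^2>y)$. Absolute values and inequalities for vectors are entrywise. We write $a\prec_w b$ if, for each $k$, the sum of the $k$ largest entries of $a$ is at most the corresponding sum for $b$. A function on an interval is quasi-concave if its superlevel sets are intervals.

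## 2 Problem Formulation

As in [1], consider $L\ge2$ sensors observing a state $x_k\in\mathbb R^n$:

$$
x_{k+1}=Ax_k+Bw_{k+1},\qquad y_{i,k}=C_ix_k+D_iv_{i,k}.
$$

The noises are independent, white, centered and Gaussian, with covariances $Q_w$ and $Q_{v_i}$. Sensor $i$ runs a steady-state Kalman filter. Its LSE $\hat x_{i,k}$ satisfies $\hat x_{i,k}-x_k\sim\mathcal N(0,\overline P_{ii})$, and we assume $\overline P_{ii}\succ0$.

The sensor reports $\hat x^p_{i,k}=\hat x_{i,k}+a_{i,k}$, where $a_{i,k}\sim\mathcal N(0,Q_a)$ is independent noise. The *intrinsic mechanism* is the case $Q_a=0$.

**Definition 2.1 ($(\varepsilon,\delta)$-LDP).** Let $\varepsilon\ge0$ and $0<\delta<1$. The reports satisfy $(\varepsilon,\delta)$-LDP if, for all $i,j$ and all Borel sets $S$,

$$
\mathbb P(\hat x^p_{i,k}-x_k\in S)\le e^\varepsilon\,\mathbb P(\hat x^p_{j,k}-x_k\in S)+\delta. \tag{2}
$$

For $\ell\in\mathbb R^n$, let $p_\ell$ be the density of $\mathcal N(0,\operatorname{diag}(e^{\ell_1},\dots,e^{\ell_n}))$. For real $\varepsilon$, define

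$$
H_\varepsilon(\ell)=\int(p_\ell-e^\varepsilon p_0)_+=\mathbb E\,(1-e^{\varepsilon-\mathcal L})_+,
\qquad
\mathcal L=\frac12\sum_{j=1}^n\big[(e^{\ell_j}-1)Z_j^2-\ell_j\big]. \tag{3}
$$

Here $\mathcal L$ has the law of the privacy loss $\ln(p_\ell/p_0)$ under $p_\ell$. Suppose the two errors in (2) have covariances $P$ and $P'$, and let $e^{\ell_j}$ be the eigenvalues of $(P')^{-1}P$. By simultaneous diagonalization, (2) holds for this pair exactly when $H_\varepsilon(\ell)\le\delta$. The problem is to maximize this quantity over the pairs allowed by a sensitivity bound.

**Remark 2.1.** Definition 2.1 states, in terms of events, the comparison of error densities made in the proofs of [1]. It expresses indistinguishability of the sensors' error laws at one time, and does not assert secrecy of $x_k$. The sufficiency results below use only Gaussianity and equality of means. They therefore also apply to errors stacked over a time window, with the corresponding dimension and covariances.

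## 3 Intrinsic Mechanism for LDP

We allow the sensitivity to depend on the direction.

**Definition 3.1 (Matrix Sensitivity).** For $\Sigma\succ0$ and $\Xi\succeq0$, the class $\mathcal C(\Sigma,\Xi)$ consists of the systems such that

$$
\overline P_{ii}\succeq\Sigma,\qquad-\Xi\preceq\overline P_{ii}-\overline P_{jj}\preceq\Xi\qquad\text{for all }i,j.
$$

Let $b(\Sigma,\Xi)\in[0,\infty)^n$ be the vector of logarithms of the eigenvalues of $I+\Sigma^{-1}\Xi$.

Every system belongs to $\mathcal C(\underline PI,\Delta_2I)$, where $\underline P=\min_i\lambda_{\min}(\overline P_{ii})$. For $n=1$ we have $\underline P=\overline P_{\min}$.

The theorem rests on six lemmas. The first four concern sums

$$
V=V_1+\dots+V_m,\qquad V_j=\frac{Z_j^2}{2\lambda_j},\qquad0<\lambda_1\le\dots\le\lambda_m, \tag{4}
$$

in which $V_j$ is a gamma variable of shape $1/2$ and rate $\lambda_j$. The density of $V$ need not be log-concave, and the first lemma supplies a substitute. Its proof borrows from Simon [12] and Kwaśnicki [13] the factorization into exponential kernels and a completely monotone function.

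**Lemma 3.1 (Density Shape).** *For $m\ge1$, the density $g$ of $V$ is positive and smooth on $(0,\infty)$, and $\beta=-g'/g$ is quasi-concave there.*

**Proof.** Put $e_j=-1/2$ for even $j<m$, and $e_j=1/2$ otherwise. Up to a constant, the Laplace transform of $g$ is

$$
\prod_{j=1}^m(z+\lambda_j)^{-1/2}=\Psi(z)\prod_{j<m,\ j\text{ even}}(z+\lambda_j)^{-1},\qquad\Psi(z)=\prod_{j=1}^m(z+\lambda_j)^{-e_j}.
$$

All partial sums of the $e_j$ lie in $[0,1]$, and the total is positive. For $\operatorname{Im}z>0$, the angles $\alpha_j=\arg(z+\lambda_j)\in(0,\pi)$ are nonincreasing in $j$. Summation by parts gives $0\le\sum_je_j\alpha_j\le\alpha_1$, so $\operatorname{Im}\Psi(z)\le0$.

Moreover, $\Psi$ is holomorphic off $(-\infty,0]$, positive on $(0,\infty)$, and tends to zero at $+\infty$. By the characterization of Stieltjes functions [14, Ch. 7], these properties imply $\Psi(z)=\int_{[0,\infty)}(z+\xi)^{-1}\nu(d\xi)$ for a nonnegative measure $\nu$. Thus $\Psi$ is the Laplace transform of $h(v)=\int e^{-\xi v}\nu(d\xi)$. This function is positive, smooth and log-convex. Hence $-h'/h$ is nonincreasing, and in particular quasi-concave.

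It remains to show that convolution with $e^{-\lambda v}\mathbf 1_{v>0}$ preserves the property. Let $h$ be positive, smooth and integrable near zero, with $\beta_h=-h'/h$ quasi-concave. The convolution is $e^{-\lambda v}G(v)$, where $G(v)=\int_0^ve^{\lambda y}h(y)\,dy$. Its negative logarithmic derivative is $\tilde\beta=\lambda-G'/G$. For every constant $c$,

$$
\big((\tilde\beta-c)G\big)'=(\beta_h-c)G'. \tag{5}
$$

Suppose $\tilde\beta$ is not quasi-concave. Then there are $v_1<v_2<v_3$ and $c$ with $\tilde\beta(v_2)<c<\min\{\tilde\beta(v_1),\tilde\beta(v_3)\}$. Since $\ln G(v)\to-\infty$ as $v\downarrow0$, the ratio $G'/G$ is unbounded above near zero. So $\tilde\beta(v_0)<c$ for some $v_0<v_1$.

The function $(\tilde\beta-c)G$ now has signs $-,+,-,+$ at $v_0,\dots,v_3$. By (5) and the mean value theorem, $\beta_h-c$ has signs $+,-,+$ at three increasing points. This contradicts the quasi-concavity of $\beta_h$. ∎

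**Lemma 3.2 (Monotone Conditional Means).** *Let $\pi_j(v)=\mathbb E[V_j\mid V=v]$. If $\varphi$ is positive and nonincreasing on $\{\lambda_1,\dots,\lambda_m\}$, then $\sum_j\varphi(\lambda_j)\pi_j(v)$ is nondecreasing in $v>0$.*

**Proof.** We have $\mathbb E[V_je^{-zV}]=\mathbb E[e^{-zV}]/(2(z+\lambda_j))$. Inverting this transform and then differentiating gives

$$
\pi_j(v)=\frac1{2g(v)}\int_0^vg(v-y)e^{-\lambda_jy}\,dy,\qquad\pi_j'=\frac12-(\lambda_j-\beta)\pi_j. \tag{6}
$$

Fix $v$ and put $\beta_0=\beta(v)$. Define $R(y)=e^{-\beta_0y}g(v-y)/g(v)$ for $0\le y<v$, and $R(y)=0$ for $y\ge v$. On $(0,v)$ we have $(\ln R)'(y)=\beta(v-y)-\beta_0$.

By Lemma 3.1, the set $\{\beta\ge\beta_0\}$ is an interval containing $v$. Thus $R$ is nondecreasing on an initial interval, possibly a single point, and nonincreasing afterwards. Since $R(0)=1$, there is $y_0\in[0,v]$ such that $R\ge1$ on $(0,y_0)$ and $R\le1$ on $(y_0,\infty)$.

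If $\lambda_j\le\beta_0$, then (6) gives $\pi_j'(v)>0$. If $a=\lambda_j-\beta_0>0$, it gives

$$
2\pi_j'(v)=ae^{-ay_0}\int_0^\infty e^{-a(y-y_0)}\big(1-R(y)\big)\,dy.
$$

The integrand is nonincreasing in $a$ on both sides of $y_0$. Hence $\pi_j'(v)<0$ implies $\pi_k'(v)<0$ whenever $\lambda_k\ge\lambda_j$.

Since $\sum_j\pi_j'=1$, there is a largest rate $\lambda_*$ for which the derivative is nonnegative. Every term $(\varphi(\lambda_j)-\varphi(\lambda_*))\pi_j'(v)$ is then nonnegative. Summing gives $\sum_j\varphi(\lambda_j)\pi_j'(v)\ge\varphi(\lambda_*)>0$. ∎

Call a random variable $X$ *balanced* if it has the law of $V-c$, where $V$ is as in (4), all $\lambda_j>1$, and

$$
c=\frac12\sum_{j=1}^m\operatorname{artanh}(1/\lambda_j).
$$

We allow $m=0$, meaning $X=0$. The function $M(\theta)=\mathbb Ee^{\theta X}$ is finite on a neighborhood of $[-1,1]$, and

$$
\ln\frac{M(\theta)}{M(-\theta)}=\sum_j\big[\operatorname{artanh}(\theta/\lambda_j)-\theta\operatorname{artanh}(1/\lambda_j)\big]\le0\qquad(0\le\theta\le1) \tag{7}
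$$

by convexity of $\operatorname{artanh}$ on $[0,1)$. Equality holds at $\theta=1$, so $\mathbb E\sinh X=0$.

**Lemma 3.3 (Truncated Means).** *If $X$ is balanced, $u\ge0$ and $s>0$, then*

$$
J_X(u,s):=\mathbb E\big[\sinh(u-X)\,\mathbf 1_{\{|u-X|\le s\}}\big]\ge0.
$$

**Proof.** The case $X=0$ is immediate. Otherwise let $f$ be the density of $X$, and put $T(x)=\mathbb E[\sinh(X)\mathbf 1_{\{X>x\}}]$.

*Step 1: a formula for $T/f$.* Let $\mathbb P_\theta$ have density $e^{\theta X}/M(\theta)$ with respect to $\mathbb P$. Under $\mathbb P_\theta$, the $V_j$ are independent gamma variables of shape $1/2$ and rates $\lambda_j-\theta$. The functions $\pi_j$ are unchanged, because the tilt depends only on $V$.

The gamma density $\gamma$ of shape $1/2$ and rate $a$ satisfies

$$
\int_y^\infty\Big(w-\frac1{2a}\Big)\gamma(w)\,dw=\frac{y\gamma(y)}a\qquad(y>0),
$$

and the integral vanishes for $y\le0$. Apply this to each $V_j$, conditionally on the other summands. For $x>-c$ we obtain

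$$
\partial_\theta\mathbb P_\theta(X>x)=\sum_j\mathbb E_\theta\big[(V_j-\mathbb E_\theta V_j)\mathbf 1_{\{X>x\}}\big]=\tau(\theta,x)\frac{e^{\theta x}f(x)}{M(\theta)},
$$

where

$$
\tau(\theta,x)=\sum_j\frac{\pi_j(x+c)}{\lambda_j-\theta}.
$$

This is the Stein kernel of the tilted law. It is positive and increasing in $\theta\in[-1,1]$. By Lemma 3.2, it is nondecreasing in $x$.

Since $M(1)=M(-1)$, we have $2T(x)=M(1)[\mathbb P_1(X>x)-\mathbb P_{-1}(X>x)]$. Therefore

$$
\frac{T(x)}{f(x)}=\frac{M(1)}2\int_{-1}^1\frac{\tau(\theta,x)e^{\theta x}}{M(\theta)}\,d\theta>0\qquad(x>-c). \tag{8}
$$

*Step 2: the case $u=0$.* Let $0<s<c$ and put $\omega(\theta)=\tau(\theta,-s)/M(\theta)$. By (7) and the monotonicity of $\tau$ in $\theta$, we have $\omega(\theta)\ge\omega(-\theta)$ on $[0,1]$. Using $\tau(\theta,s)\ge\tau(\theta,-s)$ in (8) gives

$$
\frac{T(s)}{f(s)}-\frac{T(-s)}{f(-s)}\ge M(1)\int_0^1\sinh(\theta s)\,[\omega(\theta)-\omega(-\theta)]\,d\theta\ge0.
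$$

Since $T'(x)=-\sinh(x)f(x)$, it follows that

$$
\frac d{ds}\ln\frac{T(s)}{T(-s)}=\sinh(s)\left(\frac{f(-s)}{T(-s)}-\frac{f(s)}{T(s)}\right)\ge0.
$$

Thus $T(s)\ge T(-s)$ for $0<s<c$. For $s\ge c$ we have $T(-s)=\mathbb E\sinh X=0\le T(s)$. In both cases, $J_X(0,s)=T(s)-T(-s)\ge0$.

*Step 3: the case $u>0$.* As $\eta$ runs through $[0,\lambda_1-1)$, the quantity $\frac12\sum_j\operatorname{artanh}(1/(\lambda_j-\eta))$ increases continuously from $c$ to $\infty$. Choose $\eta>0$ at which it equals $c+u$. Then $X-u$ is balanced under $\mathbb P_\eta$. Since $\sinh y\le e^{\eta y}\sinh y$ for every real $y$, Step 2 gives

$$
-J_X(u,s)\le e^{-\eta u}M(\eta)\,\mathbb E_\eta\big[\sinh(X-u)\mathbf 1_{\{|X-u|\le s\}}\big]\le0.\qquad∎
$$

The next lemma is in the spirit of the inequality $\mathbb E|X-Y|\le\mathbb E|X+Y|$ for independent, identically distributed variables [15]. Here the two laws may differ.

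**Lemma 3.4 (Reflection Inequality).** *If $X$ and $Y$ are independent and balanced, and $u\ge0$, then*

$$
\mathbb E\sinh_+(X+Y-u)-\mathbb E\sinh_+(X-Y-u)=\int_0^\infty\frac{J_X(u,s)\,J_Y(0,s)}{\sinh^2s}\,ds\ge0. \tag{9}
$$

**Proof.** Put $\kappa(x)=\mathbb E[\sinh_+(Y-x)-\sinh_+(-Y-x)]$. The left side of (9) equals $\mathbb E\kappa(u-X)$. The function $\kappa$ is odd, because

$$
\kappa(x)+\kappa(-x)=\mathbb E[\sinh(Y-x)+\sinh(Y+x)]=2\cosh(x)\,\mathbb E\sinh Y=0.
$$

For $x>0$ we have $\kappa(x)=\mathbb E[\operatorname{sgn}(Y)\sinh_+(|Y|-x)]$. Also,

$$
\sinh(y-x)=\sinh(x)\sinh(y)\int_x^y\frac{ds}{\sinh^2s}\qquad(y>x>0),
$$

and $\mathbb E[\sinh(Y)\mathbf 1_{\{|Y|>s\}}]=J_Y(0,s)$. Together with oddness, these facts give, for every real $x$,

$$
\kappa(x)=\int_0^\infty\sinh(x)\,\mathbf 1_{\{|x|\le s\}}\,\frac{J_Y(0,s)}{\sinh^2s}\,ds.
$$

Set $x=u-X$ and take expectations. The expected absolute value of the integrand is at most $1$, and also at most a constant times $\sinh^{-2}s$. So Fubini's theorem applies and proves the identity. Nonnegativity follows from Lemma 3.3. ∎

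**Lemma 3.5 (Comparison of Gaussian Pairs).** *Let $\ell\in\mathbb R^n$ and $b\in[0,\infty)^n$ satisfy $|\ell|\prec_wb$. Then*

$$
H_\varepsilon(\ell)\le H_\varepsilon(|\ell|)\le H_\varepsilon(b)\qquad\text{for all }\varepsilon\ge0.
$$

**Proof.** *Step 1: removing signs.* The function $\sqrt{p_\ell p_0}$ has integral $C_\ell=\prod_j\cosh(\ell_j/2)^{-1/2}$. After normalization, it is the density of independent centered Gaussians with variances $2/(1+e^{-\ell_j})$. Under this density, $\frac12\ln(p_\ell/p_0)$ has the law of

$$
\sum_j\Big[\tfrac12\tanh(\ell_j/2)Z_j^2-\tfrac14\ell_j\Big]=X-Y.
$$

Here $X$ collects the terms with $\ell_j>0$, and $-Y$ collects those with $\ell_j<0$. The variables $X$ and $Y$ are independent and balanced, with rates $\coth(|\ell_j|/2)$. Factoring $\sqrt{p_\ell p_0}$ out of the integral in (3) gives

$$
H_\varepsilon(\ell)=2e^{\varepsilon/2}C_\ell\,\mathbb E\sinh_+(X-Y-\varepsilon/2).
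$$

Replacing $\ell$ by $|\ell|$ preserves $C_\ell$ and turns $X-Y$ into $X+Y$. Lemma 3.4 proves the first inequality.

*Step 2: increasing entries.* Let $0\le a\le b$. Put $\alpha_j=(e^{a_j}-1)/(e^{b_j}-1)$, with $\alpha_j=1$ if $b_j=0$. The random map $x_j\mapsto\sqrt{\alpha_j}\,x_j+\sqrt{1-\alpha_j}\,Z_j$ sends $p_b$ to $p_a$ and preserves $p_0$. By post-processing [2], $H_\varepsilon(a)\le H_\varepsilon(b)$.

*Step 3: spreading two entries.* Let $\ell\ge0$. Fix $\ell_1+\ell_2$ and $\ell_3,\dots,\ell_n$. Parametrize the unordered pair $\{\ell_1,\ell_2\}$ by $\sigma=e^{\ell_1}+e^{\ell_2}$, which increases with $|\ell_1-\ell_2|$. For small $z>0$, (3) gives

$$
\int_{\mathbb R}e^{z\varepsilon}H_\varepsilon(\ell)\,d\varepsilon=\frac{\mathbb Ee^{z\mathcal L}}{z(1+z)}. \tag{10}
$$

The numerator depends on $\sigma$ only through the factor $\Pi^{-1/2}$, where

$$
\Pi=\prod_{j=1}^2\big(1-z(e^{\ell_j}-1)\big)=(1+z)^2+z^2e^{\ell_1+\ell_2}-z(1+z)\sigma.
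$$

The $\sigma$-derivative of (10) is therefore

$$
\frac{\mathbb Ee^{z\mathcal L}}{2\Pi}=\frac12\,\mathbb E\exp\Big(z\big[\mathcal L+(e^{\ell_1}-1)E_1+(e^{\ell_2}-1)E_2\big]\Big),
$$

where $E_1,E_2$ are standard exponential variables, independent of each other and of $\mathcal L$.

Integrate over an interval of $\sigma$. The increment of $H_\varepsilon$, as a function of $\varepsilon$, then has the same two-sided Laplace transform as a nonnegative measure for all small $z>0$. By uniqueness of Laplace transforms and continuity in $\varepsilon$, the increment is nonnegative everywhere.

*Step 4: conclusion.* Since $|\ell|\prec_wb$, there is a vector $a\ge|\ell|$ obtained from $b$ by finitely many operations, each of which moves two entries closer while preserving their sum [16, 5.A.9 and 2.B.1]. Steps 2 and 3, with the permutation invariance of $H_\varepsilon$, give $H_\varepsilon(|\ell|)\le H_\varepsilon(a)\le H_\varepsilon(b)$. ∎

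The last lemma uses standard arguments from matrix analysis [17].

**Lemma 3.6 (Relative Eigenvalues).** *Let $P,P'\succeq\Sigma\succ0$ and $-\Xi\preceq P-P'\preceq\Xi$. If $e^{\ell_j}$ are the eigenvalues of $(P')^{-1}P$, then $|\ell|\prec_wb(\Sigma,\Xi)$.*

**Proof.** A congruence reduces the claim to $\Sigma=I$. Arrange the $\ell_j$, the eigenvalues $d_j$ of $\Delta=P-P'$, and the eigenvalues $\xi_j$ of $\Xi$ in decreasing order.

If $\ell_j>0$, then on some subspace of dimension $j$,

$$
x^{\mathrm T}\Delta x\ge(e^{\ell_j}-1)\,x^{\mathrm T}P'x\ge(e^{\ell_j}-1)\|x\|^2.
$$

If $\ell_j<0$, then on some subspace of dimension $n-j+1$,

$$
-x^{\mathrm T}\Delta x\ge(e^{-\ell_j}-1)\,x^{\mathrm T}Px\ge(e^{-\ell_j}-1)\|x\|^2.
$$

The Courant–Fischer theorem now gives $|\ell_j|\le\ln(1+|d_j|)$ for every $j$.

Let $s_1\ge\dots\ge s_r>0$ be the nonzero values among the $|d_j|$. For $k\le r$, let the columns of $U$ be orthonormal eigenvectors of $\Delta$ corresponding to $s_1,\dots,s_k$. For $\eta>0$, the eigenvalues of $(U^{\mathrm T}\Xi U+\eta I)^{-1}U^{\mathrm T}\Delta U$ lie in $[-1,1]$. Taking determinants, letting $\eta\downarrow0$ and using Cauchy interlacing, we get

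$$
s_1\cdots s_k=|\det U^{\mathrm T}\Delta U|\le\det U^{\mathrm T}\Xi U\le\xi_1\cdots\xi_k.
$$

Thus $(\ln s_j)_{j\le r}\prec_w(\ln\xi_j)_{j\le r}$. Increasing convex functions preserve weak majorization. Applying $t\mapsto\ln(1+e^t)$ proves the claim, since the remaining $d_j$ vanish. ∎

We can now identify the least private system in each class.

**Theorem 3.1 (Optimal Intrinsic Mechanism).** *Let $n\ge1$, $\Sigma\succ0$, $\Xi\succeq0$, $\varepsilon\ge0$ and $0<\delta<1$. The LSEs of every system in $\mathcal C(\Sigma,\Xi)$ satisfy $(\varepsilon,\delta)$-LDP if and only if*

$$
H_\varepsilon\big(b(\Sigma,\Xi)\big)\le\delta. \tag{11}
$$

*The worst case is attained, simultaneously for all $\varepsilon\ge0$, by a system with $\overline P_{11}=\Sigma+\Xi$ and $\overline P_{22}=\Sigma$.*

**Proof.** For any ordered pair of sensors, Lemmas 3.6 and 3.5 give $H_\varepsilon(\ell)\le H_\varepsilon(b(\Sigma,\Xi))$. This proves sufficiency.

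For necessity, we first note that any positive definite matrices $P_1,\dots,P_L$ are the error covariances of a controllable and observable system. Choose $q$ with $qI\succ P_i$ for all $i$, and set

$$
A=0,\qquad B=C_i=D_i=I,\qquad Q_w=qI,\qquad Q_{v_i}=(P_i^{-1}-q^{-1}I)^{-1}. \tag{12}
$$

The prediction covariance is $qI$, so $\overline P_{ii}=(q^{-1}I+Q_{v_i}^{-1})^{-1}=P_i$.

Now take $P_1=\Sigma+\Xi$ and $P_i=\Sigma$ for $i\ge2$. This system belongs to $\mathcal C(\Sigma,\Xi)$, and (2) for the pair $(1,2)$ is exactly (11). ∎

For the $l_2$-sensitivity, the condition has a closed form. For $t>0$, define

$$
F_n(t,\varepsilon)=\overline G_n(y)-e^\varepsilon\,\overline G_n\big((1+t)y\big),\qquad y=\frac{2\varepsilon+n\ln(1+t)}t, \tag{13}
$$

and put $F_n(0,\varepsilon)=0$.

**Corollary 3.1 (Exact Threshold).** *The equation $F_n(t,\varepsilon)=\delta$ has a unique root $t_n=t_n(\varepsilon,\delta)>0$. The LSEs satisfy $(\varepsilon,\delta)$-LDP whenever*

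$$
\underline P\ge\frac{\Delta_2}{t_n(\varepsilon,\delta)}. \tag{14}
$$

*Conversely, for any $\underline P>0$ and $\Delta_2$ violating (14), some system with these two values fails $(\varepsilon,\delta)$-LDP.*

**Proof.** For $\Sigma=\underline PI$ and $\Xi=\Delta_2I$, all entries of $b$ equal $\ln(1+t)$, where $t=\Delta_2/\underline P$. The set $\{p_b>e^\varepsilon p_0\}$ is $\{\|x\|^2>(1+t)y\}$. Hence $H_\varepsilon(b)=F_n(t,\varepsilon)$.

The $\chi_n^2$ density $g_n$ satisfies $e^\varepsilon(1+t)g_n((1+t)y)=g_n(y)$. It follows that

$$
\partial_tF_n=\frac{y\,g_n(y)}{1+t}>0.
$$

Also, $F_n\to0$ as $t\downarrow0$ by (3), and $F_n\to1$ as $t\to\infty$ by (13). The root therefore exists and is unique, and Theorem 3.1 gives both assertions. ∎

**Corollary 3.2 (Size of the Threshold).** *Let $\varepsilon>0$ and $\Lambda=\ln(1/\delta)$. Then*

$$
t_n\ge\max\left\{\sqrt{\frac8n}\,\delta,\ \frac{\varepsilon}{\sqrt{n(\Lambda+\varepsilon)}+\Lambda}\right\}>t_n^0. \tag{15}
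$$

*With the other parameters fixed,*

$$
t_n\sim\frac{\varepsilon}{\Lambda}\quad(\delta\to0),\qquad t_n\sim\mu\sqrt{\frac2n}\quad(n\to\infty),
$$

*where $\mu>0$ solves $\Phi(\mu/2-\varepsilon/\mu)-e^\varepsilon\Phi(-\mu/2-\varepsilon/\mu)=\delta$.*

**Proof.** For the worst pair,

$$
\mathcal L=\frac t2(\chi_n^2-n)+\mathbb E\mathcal L,\qquad0\le\mathbb E\mathcal L=\frac n2\big(t-\ln(1+t)\big)\le\frac{nt^2}4.
$$

Pinsker's inequality gives $F_n(t,\varepsilon)\le F_n(t,0)\le t\sqrt{n/8}$, which proves the first lower bound.

The second is the usual concentration estimate. By [18, Lemma 1], $\mathbb P(\chi_n^2>n+2\sqrt{n\Lambda}+2\Lambda)\le\delta$. So $\mathcal L\le t(\sqrt{n\Lambda}+\Lambda+nt/4)$ with probability at least $1-\delta$. If $t$ is the second entry in (15), then $nt/4\le\sqrt n(\sqrt{\Lambda+\varepsilon}-\sqrt\Lambda)$. Hence $F_n\le\mathbb P(\mathcal L>\varepsilon)\le\delta$.

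For $\varepsilon\le1$, we have $t_n^0<2\delta/n<\sqrt{8/n}\,\delta$. For $\varepsilon>1$, the elementary bounds $\delta\Lambda\le1-\delta$ and $\sqrt8\,\delta\Lambda<1+\delta$ give

$$
4\delta^2\big(\sqrt{n(\Lambda+\varepsilon)}+\Lambda\big)^2\le8n\delta^2(\Lambda+\varepsilon)+8\delta^2\Lambda^2<8n\varepsilon\delta+(n+\delta)^2.
$$

This completes the proof of (15).

For $\eta>0$, (3) gives $F_n\ge(1-e^{-\eta})\,\overline G_n(n+2(\varepsilon+\eta)/t)$. As $\delta\to0$ we have $t_n\to0$, and $\ln\overline G_n(y)\sim-y/2$ as $y\to\infty$. Therefore $\limsup\Lambda t_n\le\varepsilon+\eta$. Letting $\eta\downarrow0$ and using (15) proves the first limit.

Finally, for $t=a\sqrt{2/n}$, the loss $\mathcal L$ converges in law to $\mathcal N(a^2/2,a^2)$. By (3), $F_n$ converges to $\Phi(a/2-\varepsilon/a)-e^\varepsilon\Phi(-a/2-\varepsilon/a)$. This is the privacy curve of a Gaussian mean shift [19], and it increases strictly from $0$ to $1$ in $a$. Monotonicity of $F_n$ gives the second limit. ∎

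Thus the improvement $t_n/t_n^0$ has order $1/(\delta\ln(1/\delta))$ as $\delta\to0$, and order $\sqrt n$ as $n\to\infty$. No condition involving only $n$, $\underline P$, $\Delta_2$ and the budgets can improve on (14). When all covariances are known, evaluating the individual pairs as in [11] may give a smaller $\delta$ for that particular system.

**Remark 3.1.** For $n\ge2$, the quantity $\underline P$ cannot be replaced by $\overline P_{\min}$. Using (12), take $\overline P_{11}=\operatorname{diag}(I_{n-1},\eta)$ and $\overline P_{22}=\operatorname{diag}(I_{n-1},\eta^2)$ with $0<\eta<1$. Then $\overline P_{\min}=1$ and $\Delta_2<\eta$, so (1) holds for small $\eta$. Yet LDP requires $\delta\ge F_1(1/\eta-1,\varepsilon)$, which tends to $1$ as $\eta\downarrow0$. Hence [1, Corollary 3.1] needs correction. Our comparisons read (1) with $\underline P$ in place of $\overline P_{\min}$.

**Remark 3.2.** The restriction $\varepsilon\ge0$ in Lemma 3.5 cannot be dropped. For $\varepsilon\le-\frac12\sum_j|\ell_j|$, we have $H_\varepsilon(|\ell|)=1-e^\varepsilon$. If some $\ell_j<0$, the loss in (3) is unbounded below, so $H_\varepsilon(\ell)>1-e^\varepsilon$. Consequently $(p_\ell,p_0)$ is not a post-processing of $(p_{|\ell|},p_0)$. The usual coordinatewise composition argument also fails, because it needs the scalar comparison at negative $\varepsilon$. This is why Lemmas 3.1–3.4 are needed.

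## 4 Gaussian Mechanism for LDP

When (11) fails, the sensors can add noise. As in [1], the noise is Gaussian and has the same covariance at every sensor. We allow this covariance to be any matrix $Q_a\succeq0$.

**Theorem 4.1 (Exact Gaussian Mechanism).** *The reports of every system in $\mathcal C(\Sigma,\Xi)$ satisfy $(\varepsilon,\delta)$-LDP if and only if*

$$
H_\varepsilon\big(b(\Sigma+Q_a,\Xi)\big)\le\delta. \tag{16}
$$

**Proof.** The perturbed covariances $\overline P_{ii}+Q_a$ are bounded below by $\Sigma+Q_a$, and their differences are unchanged. Lemmas 3.6 and 3.5 give sufficiency. The extremal system of Theorem 3.1 produces the pair $(\Sigma+Q_a+\Xi,\ \Sigma+Q_a)$, which gives necessity. ∎

**Corollary 4.1 (Minimum Noise Power).** *Among all $Q_a\succeq0$ that guarantee $(\varepsilon,\delta)$-LDP on $\mathcal C(\underline PI,\Delta_2I)$, the trace is minimized by*

$$
Q_a=q^*I,\qquad q^*=\left(\frac{\Delta_2}{t_n(\varepsilon,\delta)}-\underline P\right)_+. \tag{17}
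$$

**Proof.** By Theorem 4.1 and the proof of Corollary 3.1, the matrix $qI$ is feasible exactly when $q\ge q^*$. Let $Q_a$ be any feasible matrix, with eigenvalues $q_j$ and mean eigenvalue $\bar q$. The vector $b$ in (16) has entries $\psi(q_j)$, where

$$
\psi(q)=\ln\Big(1+\frac{\Delta_2}{\underline P+q}\Big)
$$

is convex. The average of the $k$ largest entries of $b$ is at least the average of all its entries, which is at least $\psi(\bar q)$. Hence $(\psi(\bar q),\dots,\psi(\bar q))\prec_wb$. By Lemma 3.5, $\bar qI$ is also feasible, so $\operatorname{tr}Q_a=n\bar q\ge nq^*$. ∎

The linear minimum variance fusion rule of [1] applies after $Q_a$ is added to each diagonal block of the joint error covariance. For fixed fusion weights $W_i$, the noise $qI$ adds $q\sum_i\operatorname{tr}(W_iW_i^{\mathrm T})$ to the mean square error. Thus (17) also minimizes the fusion error among feasible isotropic perturbations.

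## 5 Numerical Results

The values below are rounded evaluations of the preceding formulas.

### 5.1 One-Dimensional Case

The blood oxygen model in [1] has $A=0.2$, $Q_w=0.4$, $Q_{v_1}=0.6$ and $Q_{v_2}=0.7$, with the other coefficients equal to one. Its error variances are $0.24347$ and $0.25870$, so $\Delta_2/\underline P\approx0.0625$.

At $\varepsilon=0.8$, condition (1) certifies LDP only for $\delta$ above approximately $0.046$. Formula (13) shows that the smallest valid $\delta$ is approximately $1.5\times10^{-8}$.

### 5.2 High-Dimensional Case

For $n=2$, formula (13) reduces to

$$
F_2(t,\varepsilon)=\frac t{1+t}\exp\left(-\frac{\varepsilon+\ln(1+t)}t\right).
$$

Take $\varepsilon=0.9$ and $\underline P=\Delta_2=1$. This class contains the incomparable pair $\operatorname{diag}(1,2)$, $\operatorname{diag}(2,1)$. The table gives the admissible ratio $\Delta_2/\underline P$, with the resulting noise variance per coordinate in parentheses.

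| $\delta$ | Condition (1) | Concentration bound in (15) | Exact threshold |
|---|---|---|---|
| $0.2$ | $0.130$ ($6.72$) | $0.234$ ($3.28$) | $1.65$ ($0$) |
| $10^{-2}$ | $0.0088$ ($113$) | $0.114$ ($7.80$) | $0.369$ ($1.71$) |
| $10^{-5}$ | $9.0\times10^{-6}$ ($1.1\times10^5$) | $0.0546$ ($17.3$) | $0.109$ ($8.16$) |

At $\delta=0.2$, intrinsic randomness is enough, although both sufficient conditions call for additional noise.

## 6 Conclusion

We determined the exact worst-case privacy of Gaussian estimation errors under a lower bound on their covariances and a two-sided bound on their differences. A reflection inequality reduces incomparable covariances to comparable ones, and majorization then identifies the extremal pair. This gives the optimal form of the intrinsic mechanism theorem of [1] in every dimension, together with the minimum-power common Gaussian perturbation under $l_2$-sensitivity. Sensor-dependent and non-Gaussian perturbations lie outside the latter optimality statement.
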